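# What Mini-Batch Pearson Training Learns: A Gaussian Characterization and Sharp Rates for the Batch-to-Population Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pearson correlation coefficient (PCC) is usually optimized by computing it inside each mini-batch. The resulting gradient has bias $O(B^{-1})$ at batch size $B$, but this bound does not identify the predictor that is learned. We determine how far the optimum moves. Under homoscedastic Gaussian label noise it does not move at all, for every $B\ge3$ and every input distribution. This property **characterizes the Gaussian law**: a label model with finite third moments and three distinct conditional means has it for all large $B$ only if the model is homoscedastic Gaussian. For other noise we compute the leading distortion of the learned predictor. The loss in population PCC has order $B^{-2}$ for input-dependent noise. It has order $B^{-2\lfloor k/2\rfloor-2}$ for input-independent noise whose first nonzero cumulant beyond the variance is the $k$-th. Over all input-independent noise laws, with no moment condition on the noise, the worst case is $\Theta(B^{-3})$.

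## 1 Introduction

A regression model trained for correlation is evaluated by the PCC of a whole dataset, while each update sees the PCC of a few examples. Yan, Miao, Yu and Huang [1] call this mismatch the *batch-to-population gap*. They bound the bias of the naive mini-batch gradient by $O(B^{-1})$ and correct it with running moment estimates.

A biased gradient can still lead to the right predictor. Naive training is stochastic ascent on the expected batch PCC, and this objective may differ from the population PCC while sharing its maximizers. We therefore ask: *which predictor does naive mini-batch training learn, and when is it the correct one?*

The answer depends on one vector, the conditional expectation of the standardized labels given the inputs of the batch. Its component transverse to the regression function moves the optimum. That component vanishes for Gaussian noise, and it is unexpectedly small whenever the noise is independent of the input.

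**Contributions.** We

(i) show that naive training has exactly the right optimum under homoscedastic Gaussian noise, and prove the converse without assuming that the noise is additive (Theorems 4.1 and 4.2);

(ii) compute the learned predictor to leading order, with an exponent set by the first non-Gaussian cumulant (Theorem 4.5);

(iii) give an expansion that is uniform over all input-independent noise laws, and deduce the sharp worst-case rate (Theorem 4.6).

The bound in [1] suggests a displacement of order $B^{-1}$. In well-specified models, that order requires input-dependent noise. Otherwise the displacement is $O(B^{-3/2})$ for arbitrary noise and $O(B^{-2})$ for a fixed law with all moments. It is $O(B^{-3})$ if that law is also symmetric.

## 2 Related Work

**Correlation Objectives in Learning.** The closest work is [1], which studies gradient bias at a fixed parameter. The same authors study plateaus of correlation training in [2]. The conditional mean is classically known to maximize the population PCC; see [3] for a recent use. The sampling theory of the correlation coefficient [4, 5] treats a fixed pair of variables, whereas we optimize over one of them. At $B=2$ our objective is Kendall's $\tau$, the criterion behind Han's rank estimator [6]. Ravikumar, Tewari and Yang [7] analyze cosine ranking losses through the conditional mean of the normalized labels, and we borrow this viewpoint.

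**Standardization within Groups.** Group-relative policy optimization standardizes rewards as the batch PCC standardizes labels. A coordinate of our effective label is the group-relative preference of Vojnovic and Yun [8], who evaluate it for pairs and in the large-group limit. Biases caused by standardization are exhibited in [9, 10]. To our knowledge, neither the laws that avoid the distortion nor its sharp order have been determined.

**Characterizations of Normality.** Zinger and Linnik [12] and Klebanov [13] characterize the normal law by rotational symmetry of the residuals of an i.i.d. sample. The last step of Theorem 4.2(b) is a statement of this classical type, and we include its short proof. Theorem 4.2(a) concerns three unrelated laws and assumes only that one expectation vanishes in each batch.

## 3 Correlation Objectives and Effective Labels

### 3.1 Problem Setup

Let $m(x)=\mathbb E[y\mid x]$ and $\varepsilon=y-m(x)$. The population PCC of a predictor $f$ satisfies $\rho(f)=\operatorname{corr}(f,m)\,\rho(m)$. We measure $f$ by its *relative regret*
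$$\Delta(f)=1-\rho(f)/\rho(m)=1-\operatorname{corr}(f,m).$$

Bold letters denote values on an i.i.d. batch of size $B$, as in $\mathbf f=(f(x_1),\dots,f(x_B))$. Let $H=I-\mathbf 1\mathbf 1^\top/B$. Put $u(z)=Hz/\|Hz\|$, with $u(z)=0$ when $Hz=0$. The naive objective is the expected batch PCC,
$$R_B(f)=\mathbb E\,\langle u(\mathbf f),u(\mathbf y)\rangle .$$

A *label model* is a family $(Q_x)$ of conditional laws of $y$ with finite variances. It is *Gaussian* if $Q_x=N(m(x),\tau^2)$ for a single $\tau\ge0$. It is *$B$-exact* if $m$ maximizes $R_B$ over all functions for every finitely supported input law.

### 3.2 Effective Label Decomposition

The *effective label* of a batch is $\bar u=\mathbb E[u(\mathbf y)\mid\mathbf x]$. Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\mathbf m\}^\perp$, and write
$$\bar u=\lambda\,u(\mathbf m)+\bar u_\perp,\qquad \lambda=\langle\bar u,u(\mathbf m)\rangle,\qquad \bar u_\perp=\Pi\bar u .$$
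Conditioning on the inputs gives
$$R_B(f)=\mathbb E\big[\lambda\langle u(\mathbf f),u(\mathbf m)\rangle\big]+\mathbb E\langle u(\mathbf f),\bar u_\perp\rangle. \tag{1}$$
When $\lambda\ge0$, the first term is maximized by $m$. The effect of the second term cannot cancel across batches, except for special input laws.

**Lemma 3.1 (Stationarity forces alignment).** *Let $\mathcal S$ be a finite set of inputs with distinct means. Suppose $m$ is a stationary point of $R_B$ on $\mathbb R^{\mathcal S}$ for a set of input laws of positive measure in the simplex. Then $\bar u_\perp=0$ for every batch in $\mathcal S^B$.*

The proof is in Appendix A.1.

## 4 Theoretical Study

We study (i) when the optimum is exact, (ii) how far it moves for a fixed noise law, and (iii) how far it can move in the worst case.

### 4.1 Exactness Characterizes Gaussian Noise

**Theorem 4.1 (Gaussian noise closes the gap).** *Take a Gaussian label model, any input law under which $m$ is nonconstant, and any $B\ge3$. The maximizers of $R_B$ over all measurable functions are exactly the functions almost surely equal to $a+bm$ with $b>0$. Moreover, $t\mapsto R_B((1-t)f+tm)$ is strictly increasing on $[0,1]$ unless $f$ is almost surely affine in $m$.*

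This follows from a symmetry argument (Appendix B.1). The converse is our first main result.

**Theorem 4.2 (Only Gaussian noise closes the gap).**

*(a) Suppose a label model has finite third moments and at least three distinct means. If it is $B$-exact for all sufficiently large $B$, then it is Gaussian. More precisely, a non-Gaussian model has three inputs and infinitely many $B$ such that $m$ is not stationary for almost every law on those inputs.*

*(b) Let $y=x+\varepsilon$ with $x\in\mathbb R$, where $\varepsilon$ is centered, has finite variance and is independent of $x$. If this model is $B$-exact for a single $B\ge3$, then it is Gaussian.*

The proofs are in Appendices B.2 and B.3. For (a), an integral representation turns exactness into a moment problem. Its solution forces three solutions of Burgers' equation to be affinely related, which happens only for Gaussian laws.

**Remark 4.3 (The hypotheses).** Part (a) fails for a single batch size. Every nonconstant $\mathbf y\in\{0,1\}^3$ has the same variance, as also noted in [11]. Hence $\bar u=\sqrt{3/2}\,H\mathbf m$, and binary labels are $3$-exact. Part (b) fails at $B=2$, where every additive model is exact because $\varepsilon_1-\varepsilon_2$ is symmetric.

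### 4.2 Sharp Rates for a Fixed Noise Law

Both objectives are invariant under increasing affine maps, so we standardize predictors to mean $0$ and variance $1$.

**Assumption 4.4 (Well-specified class).** The labels are scaled so that $m$ is standardized. The class $\mathcal F$ consists of standardized predictors, contains $m$, and satisfies $\sup_{f\in\mathcal F}\mathbb E|f|^p<\infty$ for every $p$. The learned predictor $f_B\in\mathcal F$ satisfies $R_B(f_B)\ge(1-2^{-B})\sup_{\mathcal F}R_B$ for large $B$.

The tolerance $2^{-B}$ avoids assuming that a maximizer exists. Under this normalization, $\Delta(f)=\frac12\|f-m\|_2^2$.

For a function $\psi$ of the input, let $\psi^\perp$ be its $L^2$ component orthogonal to $1$ and $m$. We call $\mathcal F$ *rich for $\psi$* if it contains the standardization of $m+t\psi^\perp$ for all small $|t|$. One example is a finite-dimensional linear model whose features have all moments and whose span contains $m$ and $\psi$. Another is the class of all standardized predictors bounded by $K$, when $\|m\|_\infty<K$ and $\psi$ is bounded.

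**Theorem 4.5 (The first non-Gaussian cumulant sets the rate).** *Let Assumption 4.4 hold, let $y$ have all moments, and put $\sigma^2=\operatorname{Var}(y)$. Define $q$ and $\psi$ in either of the following ways.*

*(a) For general noise with conditional cumulants $\kappa_j(x)$, put*
$$q=1,\qquad \psi=-\frac{2m\,\kappa_2(x)+\kappa_3(x)}{2\sigma^2}.$$

*(b) For non-Gaussian noise independent of $x$, let $k\ge3$ be the least index with $\kappa_k\ne0$, and put*
$$q=\lfloor k/2\rfloor+1,\qquad \psi=\frac{(-1)^q(2q-1)!!}{(2\sigma^2)^q\,(q-2)!}\Big(2\kappa_{2q-1}m^2+\frac{4(q-2)}{3}\kappa_{2q-2}m^3\Big).$$

*Then $\Delta(f_B)=O(B^{-2q})$. If $\mathcal F$ is rich for $\psi$, then*
$$f_B=m+B^{-q}\psi^\perp+o(B^{-q})\ \text{ in }L^2,\qquad \Delta(f_B)=\big(\tfrac12\|\psi^\perp\|_2^2+o(1)\big)B^{-2q}.$$
*In case (b), $\psi^\perp\neq0$ whenever the law of $m$ has at least four support points.*

The proof is in Appendix B.4. Up to affine terms, skewed independent noise bends the predictor by $3\kappa_3m^2/(2\sigma^4B^2)$. Symmetric independent noise with $\kappa_4\ne0$ bends it by $-5\kappa_4m^3/(2\sigma^6B^3)$.

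### 4.3 A Distribution-Free Rate

Now let $y=m(x)+\varepsilon$, where $\varepsilon$ is independent of $x$ and has an arbitrary law that may depend on $B$. If $\varepsilon$ has no finite variance, we read $\Delta(f)$ as $1-\operatorname{corr}(f,m)$. With $\zeta=H\boldsymbol\varepsilon/\sqrt B$, define
$$\gamma_B=\frac{\mathbb E\big[(1+\|\zeta\|^2)^{-5/2}\sum_i\zeta_i^3\big]}{\mathbb E\big[(1+\|\zeta\|^2)^{-1/2}\big]},\qquad K_m=\mathbb Em^4-(\mathbb Em^3)^2-1 .$$

**Theorem 4.6 (Worst-case independent noise).** *Under Assumption 4.4, $\Delta(f_B)=O(B^{-3})$ uniformly over all noise laws. If $\mathcal F$ is rich for $m^2$, then, again uniformly,*
$$\Delta(f_B)=\big(\tfrac98\gamma_B^2K_m+o(1)\big)B^{-3}\le\big(\tfrac{243}{2048}K_m+o(1)\big)B^{-3}.$$
*If also the law of $m$ has at least three support points, the worst-case regret is $\Theta(B^{-3})$. This order is attained by two-point noise of variance at most $1$.*

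The proof is in Appendix B.5.

**Remark 4.7 (Independence is needed).** Let $x$ be uniform on $\{0,1\}$, with $y=0$ when $x=0$. When $x=1$, let $y=2/p$ with probability $p$ and $y=-1$ otherwise. Then $m(1)>m(0)$, but $R_B(m)\to-(1-2^{1-B})$ as $p\to0$. At every batch size, the naive optimum can therefore have population correlation $-\rho(m)$.

**Remark 4.8 (Removing the displacement).** Multiplying the batch PCC by $\|H\mathbf y\|$ changes the effective label to $H\mathbf m$. The proof of Theorem 4.1 then applies to any integrable labels. The displacement is thus caused entirely by dividing by the batch standard deviation of the labels. This reweighting follows the idea of [7].

## 5 Examples

**Isotropic Linear Regression.** The second synthetic experiment of [1] has homoscedastic Gaussian noise. By Theorem 4.1, the naive objective for its generating distribution has exactly the right optimum at the reported batch sizes $4$, $8$ and $16$. At $B=2$ the batch PCC is a sign, and its gradient vanishes wherever it exists.

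**Changing the Noise.** Let $m\sim N(0,1)$, and let $\mathcal F$ consist of the standardized polynomials in $m$ of degree at most three. The theorems give the following values. The noise has variance $1$ in the first four rows.

| Noise | Leading term of $f_B-m$ | Leading term of $\Delta(f_B)$ |
|---|---|---|
| Gaussian | $0$ exactly | $0$ exactly |
| Laplace | $-\frac{15}{16}(m^3-3m)B^{-3}$ | $\frac{675}{256}B^{-6}$ |
| Centered exponential | $\frac34(m^2-1)B^{-2}$ | $\frac9{16}B^{-4}$ |
| $N(0,m^2)$ given $x$ | $-\frac12(m^3-3m)B^{-1}$ | $\frac34B^{-2}$ |
| Any law independent of $x$ | $\frac32\gamma_B(m^2-1)B^{-3/2}$ | at most $\frac{243}{1024}B^{-3}$ |

## 6 Conclusion

Naive mini-batch PCC training targets the regression function exactly under homoscedastic Gaussian noise, and this property characterizes that model. For any input-independent noise, its optimum moves less than the gradient bias suggests. These results concern the expected objective. They do not address gradient variance or training speed, which are separate reasons to use the moment sketches of [1].

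## References

[1] J. Yan, Y. Miao, P. Yu, J. Huang. B2P-Corr: Batch-to-population gradient estimators for non-decomposable correlation losses. arXiv:2610.38171, 2026.

[2] J. Yan, Y. Miao, P. Yu, J. Huang. Breaking the correlation plateau: On the optimization and capacity limits of attention-based regressors. arXiv:2602.17898, 2026.

[3] Y. Zhang et al. REAL: Regression-aware reinforcement learning for LLM-as-a-judge. arXiv:2603.17145, 2026.

[4] R. A. Fisher. Frequency distribution of the values of the correlation coefficient in samples from an indefinitely large population. *Biometrika* 10, 1915.

[5] A. K. Gayen. The frequency distribution of the product-moment correlation coefficient in random samples of any size drawn from non-normal universes. *Biometrika* 38, 1951.

[6] A. K. Han. Non-parametric analysis of a generalized regression model. *J. Econometrics* 35, 1987.

[7] P. Ravikumar, A. Tewari, E. Yang. On NDCG consistency of listwise ranking methods. *AISTATS*, 2011.

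[8] M. Vojnovic, S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

[9] M. Bereket, J. Leskovec. Uncalibrated reasoning: GRPO induces overconfidence for stochastic outcomes. arXiv:2508.11800, 2025.

[10] F. Yang et al. Your group-relative advantage is biased. arXiv:2601.08521, 2026.

[11] Credit assignment when rollouts share a prefix. arXiv:2612.50673.

[12] A. A. Zinger, Yu. V. Linnik. On a characteristic property of the normal law. *Theory Probab. Appl.* 9, 1964.

[13] L. B. Klebanov. A characterization of the normal distribution by a property of order statistics. *Math. Notes* 13, 1973.

[14] G. J. Székely, M. L. Rizzo. A new test for multivariate normality. *J. Multivariate Anal.* 93, 2005.

[15] E. Lukacs. *Characteristic Functions*, 2nd ed. Griffin, 1970.

[16] A. Lytova, L. Pastur. Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37, 2009.

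# Appendix

## A Additional Proofs and Derivations

### A.1 Proof of Lemma 3.1

A batch that repeats a single input has $\bar u=0$ by exchangeability and contributes nothing to $R_B$. Every other batch has $H\mathbf m\ne0$, so $R_B$ is smooth near $m$.

Let $h$ be the indicator of an input $a$, and let $p$ be the input law. The derivative of $u(\mathbf m+t\mathbf h)$ at $t=0$ is $\Pi\mathbf h/\|H\mathbf m\|$. Hence
$$\partial_hR_B(m)=\sum_{\mathbf x\text{ nonconstant}}p_{x_1}\cdots p_{x_B}\frac{\langle\mathbf h,\bar u_\perp\rangle}{\|H\mathbf m\|}.$$
This homogeneous polynomial vanishes on a set of positive measure in the simplex, so all its coefficients vanish. All orderings of a batch contribute equally, which gives $\langle\mathbf h,\bar u_\perp\rangle=0$ for each batch. By symmetry, $\bar u_\perp$ is constant on the positions holding $a$, so it vanishes there. Since $a$ was arbitrary, $\bar u_\perp=0$. ∎

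### A.2 Useful identities: random permutations

**Lemma A.1.** *Let $B\ge4$, and let $z,v,w$ be unit vectors orthogonal to $\mathbf 1$ with $v\perp w$. Let $\xi$ be a uniformly random permutation of $z$, and put $S=\langle\xi,v\rangle$ and $T=\langle\xi,w\rangle$. Then $\mathbb E\xi=0$, $\mathbb EST=0$, $\mathbb ES^2=\mathbb ET^2=1/(B-1)$, and*
$$\mathbb E\,TS^2=\frac{B}{(B-1)(B-2)}\sum_iz_i^3\sum_iw_iv_i^2,\qquad \mathbb ES^4\le\frac CB\sum_iv_i^4$$
*for an absolute constant $C$.*

*Proof.* Symmetry gives $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=H/(B-1)$.

For higher moments, group index tuples by their pattern of coincidences. A pattern with $j$ distinct indices contributes the sum of the coefficient products over that pattern, times the corresponding sum for $z$, divided by $B(B-1)\cdots(B-j+1)$.

In order three, put $p_3=\sum z_i^3$. The sums for $z$ are $p_3$, $-p_3$ (for three patterns) and $2p_3$. The coefficient sums are the same multiples of $\sum w_iv_i^2$. The formula follows from
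$$\frac1B+\frac3{B(B-1)}+\frac4{B(B-1)(B-2)}=\frac B{(B-1)(B-2)}.$$

In order four, a centered unit vector with fourth-power sum $p_4\le1$ has pattern sums $p_4$, $-p_4$, $1-p_4$, $2p_4-1$ and $3-6p_4$. The one-index pattern contributes at most $\sum v_i^4/B$. The others contribute $O(B^{-2})$, and $\sum v_i^4\ge1/B$. ∎

### A.3 From effective labels to maximizers

Call a quantity *negligible* if it is $O(B^{-N})$ for every $N$, uniformly in $f\in\mathcal F$. A batch average of variables with uniformly bounded moments of all orders deviates from its mean by a fixed amount with negligible probability. This follows from the Marcinkiewicz–Zygmund and Markov inequalities.

**Lemma A.2.** *Let Assumption 4.4 hold. Let $\delta=B^{-q}$ with $q>0$, let $\psi$ have all moments, let $\gamma_B$ be bounded, and let $\ell_B>0$. Suppose that*

1. *$\mathbb E(\lambda/\ell_B)^2=O(1)$, and $\mathbb P(|\lambda/\ell_B-1|>\eta)$ is negligible for every $\eta>0$;*
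2. *$\mathbb E\|\bar u_\perp/\ell_B-\gamma_B\delta\,\Pi\boldsymbol\psi/\sqrt B\|^2=o(\delta^2)$.*

*Then $\|f_B-m\|_2=O(\delta)$. If $\mathcal F$ is rich for $\psi$, then $\|f_B-m-\gamma_B\delta\psi^\perp\|_2=o(\delta)$.*

*Proof.* We may assume $\psi=\psi^\perp$. The quantity
$$\|\Pi\boldsymbol\psi-H\boldsymbol\psi\|^2/B=\langle\boldsymbol\psi,u(\mathbf m)\rangle^2/B$$
tends to zero in probability and is dominated by the uniformly integrable $\|\boldsymbol\psi\|^2/B$. So condition 2 also holds with $H\boldsymbol\psi$ in place of $\Pi\boldsymbol\psi$.

**Step 1: A batchwise identity.** For $f\in\mathcal F$, put $h=f-m$, $d=\|h\|_2$ and $\hat\sigma_f=\|H\mathbf f\|/\sqrt B$. Let
$$Z=\langle u(\mathbf f)-u(\mathbf m),\bar u\rangle/\ell_B,\qquad\text{so that}\qquad \mathbb EZ=(R_B(f)-R_B(m))/\ell_B .$$
Fix $\eta<1/2$. Let $G$ be the event that $\lambda/\ell_B$, $\hat\sigma_f$ and $\hat\sigma_m$ are all within $\eta$ of $1$. Its complement has negligible probability, so by Cauchy–Schwarz it changes each expectation below negligibly. On $G$,
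$$Z=-\frac{\lambda}{\ell_B}\,\frac{\hat\sigma_h^2-(\hat\sigma_f-\hat\sigma_m)^2}{2\hat\sigma_f\hat\sigma_m}+\frac{\langle H\mathbf h,\bar u_\perp\rangle}{\ell_B\sqrt B\,\hat\sigma_f}.$$

**Step 2: Expectations.** We have $\mathbb E\hat\sigma_h^2=(1-1/B)d^2$. Put $g=f+m$. The difference $\hat\sigma_f^2-\hat\sigma_m^2$ is $1-1/B$ times a centered U-statistic with kernel $(h_1-h_2)(g_1-g_2)/2$. Its second moment is therefore at most $C(\mathbb Eh^2g^2+d^2)/B$.

Splitting at $g^2=\sqrt B$ bounds $\mathbb Eh^2g^2$ by $\sqrt B\,d^2$ plus a negligible term. Hence $\mathbb E[(\hat\sigma_f-\hat\sigma_m)^2;G]=o(d^2+\delta^2)$.

By condition 2 and Cauchy–Schwarz, the second term of $Z$ contributes $\gamma_B\delta\,\mathbb E[h\psi]+(O(\eta)+o(1))\delta d$, up to a negligible term. Since $\eta$ is arbitrary, completing the square gives, uniformly over $\mathcal F$,
$$\frac{R_B(f)-R_B(m)}{\ell_B}=\tfrac12\|\gamma_B\delta\psi\|_2^2-\tfrac12\|h-\gamma_B\delta\psi\|_2^2+o(d^2+\delta^2). \tag{2}$$

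**Step 3: Comparison.** We have $(1+o(1))\ell_B=R_B(m)\le\sup R_B\le\mathbb E\|\bar u\|=O(\ell_B)$. Thus $f_B$ maximizes (2) up to a negligible error. Comparing it with $m$ gives $d=O(\delta)$. In a rich class, compare it with the standardization of $m+\gamma_B\delta\psi$, which differs from that function by $O(\delta^2)$. This gives the second claim. ∎

## B Proofs for the Theoretical Study

### B.1 Proof of Theorem 4.1 (Gaussian noise closes the gap)

Given $\mathbf x$, the vector $H\mathbf y$ is $H\mathbf m$ plus an isotropic Gaussian vector in $\mathbf 1^\perp$. Its law is invariant under the orthogonal maps of $\mathbf 1^\perp$ that fix $H\mathbf m$, so $\bar u_\perp=0$.

Suppose $H\mathbf m\ne0$. With the transverse coordinates fixed, $\langle u(\mathbf y),u(\mathbf m)\rangle$ is an odd increasing function of $\langle\mathbf y,u(\mathbf m)\rangle$. That coordinate is symmetric about a positive mean and independent of the others. Hence $\lambda>0$.

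In each batch, the cosine between $H((1-t)\mathbf f+t\mathbf m)$ and $H\mathbf m$ is nondecreasing in $t$. It is strictly increasing when $H\mathbf f$ and $H\mathbf m$ are linearly independent. By (1), $R_B$ increases strictly along the segment unless these vectors are almost surely dependent.

In that case, use Fubini's theorem to fix $x_2,\dots,x_B$ with $m(x_2)\ne m(x_3)$ so that dependence holds for almost every $x_1$. The point $(m(x_1),f(x_1))$ then lies on a fixed nonvertical line, so $f=a+bm$ almost surely. Finally, $R_B(a+bm)=\operatorname{sign}(b)\,\mathbb E\lambda$. ∎

### B.2 Proof of Theorem 4.2(a) (general label models)

Take three inputs with distinct means $m_j$ and variances $v_j$, and let $y_j\sim Q_j$ be independent. Suppose $\bar u_\perp=0$ for every batch of these inputs of size at least $n_0+3$. We show that $Q_1,Q_2,Q_3$ are normal with a common variance.

This suffices. If all such triples have that form, the whole model is Gaussian. Otherwise some triple has a batch with $\bar u_\perp\ne0$ for infinitely many $B$, and Lemma 3.1 applies.

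For $z\in\mathbb R^3$, write
$$[z]=\langle a,z\rangle,\qquad a=(m_2-m_3,\ m_3-m_1,\ m_1-m_2).$$
Then $[z]=0$ exactly when $z_j$ is an affine function of $m_j$.

**Step 1: A moment problem.** For $\mathbf y\in\mathbb R^B$, two elementary integrations give
$$\int_0^\infty\!\!\int_{\mathbb R}e^{-s\sum_i(y_i-c)^2}\,dc\,ds=\frac{\pi}{\sqrt B\,\|H\mathbf y\|}. \tag{3}$$
On the half-plane $s>0$, define the real-analytic functions
$$L_j(s,c)=\mathbb Ee^{-s(y_j-c)^2},\qquad D(s,c)=\mathbb E\Big([y]\,e^{-s\sum_{j\le3}(y_j-c)^2}\Big).$$
Since $|[y]|\le\|a\|\,\|Hy\|$, identity (3) with $B=3$ shows that $D$ is integrable.

Consider the batch consisting of the three inputs followed by $n_j$ further copies of input $j$. The vector $(a,0,\dots,0)$ is orthogonal to $\mathbf 1$ and $\mathbf m$, hence to $\bar u$. By (3) and Fubini's theorem,
$$\iint D\,L_1^{n_1}L_2^{n_2}L_3^{n_3}\,dc\,ds=0\qquad\text{whenever } n_1+n_2+n_3\ge n_0. \tag{4}$$

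**Step 2: The variances are affine in the means.** Put $\eta=s(1+c^2)$. There are constants $C,b>0$ such that
$$|D|\le C\eta,\qquad L_1L_2\le e^{-b\min(1,\eta)}. \tag{5}$$
The first bound uses the zero mean of $[y]$, the inequality $1-e^{-t}\le t$, and the third moments. For the second, choose $R$ so that the event $\{|y_1|,|y_2|\le R,\ |y_1-y_2|\ge1/R\}$ has positive probability. On this event, $(y_1-c)^2+(y_2-c)^2$ is at least a positive constant times $1+c^2$.

Let $w_j(c)=v_j+(m_j-c)^2$ and $A=\sum_ja_j\operatorname{Cov}(y_j,y_j^2)$. As $s\to0$ with $c$ fixed,
$$(1-L_j)/s\to w_j(c),\qquad D/s\to2c[v]-A .$$
Take $(n_1,n_2,n_3)=(N,N,0)$ in (4), multiply by $N^2$, and substitute $s=t/N$. By (5), the region $\eta>1$ contributes at most $N^2e^{-bN}\|D\|_1$. Elsewhere the integrand is dominated by the integrable function $Ct(1+c^2)e^{-bt(1+c^2)}$. Letting $N\to\infty$ and integrating in $t$ gives
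$$\int_{\mathbb R}\frac{2c[v]-A}{(w_1(c)+w_2(c))^2}\,dc=0 .$$
The denominator is symmetric about $(m_1+m_2)/2$, so $(m_1+m_2)[v]=A$. In the same way, $(m_1+m_3)[v]=A$. Hence $[v]=0$.

It follows that $[v+m^2]=[m^2]\ne0$. So the matrix $M$ with rows $(v_j+m_j^2,\,-2m_j,\,1)$ is invertible.

**Step 3: Separation of points.** Let $L=(L_1,L_2,L_3)$. We claim that for some $s_0>0$, no point of $U=(0,s_0)\times(-1,1)$ shares its image under $L$ with another point of the half-plane.

Put $F=M^{-1}(\mathbf 1-L)$. We have $s(y-c)^2\le\eta(1+y^2)$ and $0\le t-1+e^{-t}\le\min(t,t^2)$ for $t\ge0$. Dominated convergence therefore gives
$$F(s,c)=s\,(1,c,c^2)+o(\eta)\qquad\text{as }\eta\to0. \tag{6}$$
Differentiating under the expectation also gives, as $s\to0$ and uniformly for bounded $c$,
$$\partial_sF=(1,c,c^2)+o(1),\qquad s^{-1}\partial_cF=(0,1,2c)+o(1). \tag{7}$$

Suppose the claim fails. Then there is a sequence of pairs $(s,c)\ne(s',c')$ with equal images, $s\to0$ and $|c|<1$. By (5), $\eta'\to0$. Adding the first and third coordinates in (6) gives $\eta'/\eta\to1$. The first two coordinates then give $s'/s\to1$ and $c'-c\to0$.

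Integrating (7) along the segment between the two points yields
$$0=(s'-s)\big((1,c,c^2)+o(1)\big)+s(c'-c)\big((0,1,2c)+o(1)\big).$$
The two vectors are eventually linearly independent. This forces $(s,c)=(s',c')$, a contradiction.

**Step 4: $D$ vanishes.** Let $\mu$ be the image under $L$ of the finite signed measure $DL_1^{n_0}\,dc\,ds$. It is supported in $[0,1]^3$, and all its moments vanish by (4). So $\mu=0$.

For compact $K\subset U$, Step 3 gives $L^{-1}(L(K))=K$. Hence $\iint_KDL_1^{n_0}=\mu(L(K))=0$. Thus $D=0$ on $U$, and by analyticity on the whole half-plane.

**Step 5: Burgers' equation.** For $s>0$ and $\theta\in\mathbb R$, let
$$Z_j(s,\theta)=\mathbb Ee^{\theta y_j-sy_j^2},\qquad T_j=\partial_\theta\log Z_j .$$
Independence gives $D=L_1L_2L_3\,[T(s,2sc)]$. Hence $T_j=\alpha+\beta m_j$ for smooth functions $\alpha,\beta$ of $(s,\theta)$.

Since $\partial_sZ_j=-\partial_\theta^2Z_j$, the Cole–Hopf computation gives
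$$\partial_sT_j+\partial_\theta^2T_j+2T_j\,\partial_\theta T_j=0 .$$
After substitution, the left side is a quadratic polynomial in $m_j$ with three distinct roots. Its quadratic and linear coefficients therefore vanish:
$$\beta\beta_\theta=0,\qquad \beta_s+\beta_{\theta\theta}+2(\alpha\beta)_\theta=0 .$$
The first equation and continuity show that $\beta$ depends only on $s$. Also $\beta(s)\to1$ as $s\to0$, because $T_j(s,0)\to m_j$. Fix $s$ with $\beta(s)\ne0$. The second equation gives, for all $j$ and $\theta$,
$$\partial_\theta^2\log Z_j=\alpha_\theta=-\frac{\beta'(s)}{2\beta(s)}=:\omega .$$
So each measure $e^{-sy^2}Q_j(dy)$ is a multiple of a normal law of variance $\omega$. If $\omega=0$, every $Q_j$ is a point mass. Otherwise $Q_j$ has density proportional to $\exp\big((s-\frac1{2\omega})y^2+b_jy\big)$ for some $b_j$. This density is integrable, so the $Q_j$ are normal with a common variance. ∎

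### B.3 Proof of Theorem 4.2(b) (additive noise)

**Step 1: Rotational symmetry.** By Lemma 3.1, $\bar u_\perp=0$ for every batch. Let $\xi=H\boldsymbol\varepsilon$, and put $\Phi(v)=\mathbb E\|v+\xi\|$ for $v\in\mathbf 1^\perp$. The effective label of the batch $\mathbf x=v$ is a subgradient of $\Phi$ at $v$. It is parallel to $v$ and has norm at most $1$. So for $\|v\|=\|v'\|=r>0$,
$$\Phi(v')-\Phi(v)\ge\langle\bar u,v'-v\rangle\ge-\frac{\|v'-v\|^2}{2r}.$$
The same holds with $v$ and $v'$ exchanged. Spheres in $\mathbf 1^\perp$ are connected because $B\ge3$, so $\Phi$ is radial.

Thus $\mathbb E\|v-\xi\|=\mathbb E\|v-O\xi\|$ for all $v\in\mathbf 1^\perp$ and every orthogonal map $O$ of $\mathbf 1^\perp$. By [14], independent integrable vectors $X,Y$ have the same law if
$$2\mathbb E\|X-Y\|=\mathbb E\|X-X'\|+\mathbb E\|Y-Y'\|,$$
where primes denote independent copies. Integrating our identity in $v$ against the laws of $\xi$ and $O\xi$ gives this equality. So $\xi$ is spherically symmetric in $\mathbf 1^\perp$.

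**Step 2: Normality.** Let $\varphi$ be the characteristic function of $\varepsilon$, and let $\tau^2=\operatorname{Var}\varepsilon$. Near $0$, the function $g=\varphi'/\varphi$ is $C^1$, with $g(0)=0$ and $g'(0)=-\tau^2$.

By Step 1, $\varphi(t_1)\varphi(t_2)\varphi(t_3)$ is radial on the plane $t_1+t_2+t_3=0$. Differentiate along the rotation field $(t_2-t_3,\,t_3-t_1,\,t_1-t_2)$ at the point $(t,h,-t-h)$ to get
$$(t+2h)g(t)-(2t+h)g(h)+(t-h)g(-t-h)=0 .$$
Setting $h=0$ shows that $g$ is odd. Differentiating in $h$ at $0$ gives $tg'(t)=3g(t)+2\tau^2t$. Hence $g(t)=-\tau^2t+4bt^3$ for some constant $b$, and $\varphi(t)=\exp(-\tau^2t^2/2+bt^4)$ near $0$.

A characteristic function that agrees with an entire function near $0$ agrees with it on $\mathbb R$. By Marcinkiewicz's theorem, the exponential of a polynomial of degree above two is never a characteristic function. Both facts are in [15, Chapter 7]. So $b=0$. ∎

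### B.4 Proof of Theorem 4.5 (rates for a fixed noise law)

We apply Lemma A.2 with $\ell_B=1/\sigma$ and $\gamma_B=1$. The batch correlation of $\mathbf m$ and $\mathbf y$ is bounded, and it lies within any fixed distance of $1/\sigma$ outside an event of negligible probability. Its conditional expectation is $\lambda$, so Markov's inequality gives condition 1.

For condition 2, measure random vectors by $|X|_B=(\mathbb E\|X\|^2/B)^{1/2}$. The projection $\Pi$ is a contraction in this norm.

**Step 1: Truncation.** Let $z=H\mathbf y$ and $V=\|z\|^2/B$. For $g\in C_c^\infty(0,\infty)$, put
$$b[g]=\mathbb E[\boldsymbol\varepsilon\,g(V)\mid\mathbf x].$$
Choose such a $g_0$ with $0\le g_0(t)\le t^{-1/2}$ and $g_0(t)=t^{-1/2}$ near $\sigma^2$. The vector $u(\mathbf y)-zg_0(V)/\sqrt B$ has norm at most $1$ and vanishes outside an event of negligible probability. Since $\Pi z=\Pi\boldsymbol\varepsilon$, the norm $|\sqrt B\,\bar u_\perp-\Pi b[g_0]|_B$ is negligible. It remains to prove
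$$\big|\Pi b[g_0]-B^{-q}\sigma^{-1}\Pi\boldsymbol\psi\big|_B=o(B^{-q}). \tag{8}$$

**Step 2: Cumulant expansion.** We use [16, Proposition 3.1]. If $\mathbb E|\xi|^{p+2}<\infty$ and $\Phi\in C^{p+1}$ has bounded derivatives, then
$$\Big|\mathbb E\,\xi\Phi(\xi)-\sum_{l=0}^p\frac{\kappa_{l+1}(\xi)}{l!}\mathbb E\Phi^{(l)}(\xi)\Big|\le C_p\,\mathbb E|\xi|^{p+2}\sup|\Phi^{(p+1)}| .$$
Let $\nu=1-1/B$. Adding $t$ to $y_i$ changes $V$ by $(2z_it+\nu t^2)/B$. Therefore
$$\frac{1}{l!}\partial_{y_i}^l\,g(V)=\sum_{j+2r=l}\frac{2^j\nu^r}{j!\,r!\,B^{j+r}}\,g^{(j+r)}(V)\,z_i^j .$$
This is uniformly $O(B^{-l/2})$, because $|z_i|\le\sqrt{BV}$ and $g$ has compact support.

Apply the expansion to $\varepsilon_i$ with $p=2q+1$, conditionally on $\mathbf x$ and the other noise variables. All moments of $z_i$ and of the conditional cumulants are bounded, so the terms with $j+r>q$ can be absorbed into the error. In $L^2$,
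$$b_i[g]=\sum_{j+r\le q}\frac{2^j\nu^r\kappa_{j+2r+1}(x_i)}{j!\,r!\,B^{j+r}}\,\mathbb E\big[g^{(j+r)}(V)z_i^j\mid\mathbf x\big]+O(B^{-q-1}). \tag{9}$$
Since $\mathbb Ey=0$, the law of large numbers gives, in every $L^p$ with $p<\infty$,
$$\mathbb E[g^{(n)}(V)z_i^j\mid\mathbf x]=g^{(n)}(\sigma^2)\,\mathbb E[y_i^j\mid x_i]+o(1). \tag{10}$$
We also have $g_0^{(q)}(\sigma^2)=\sigma^{-1}(-1)^q(2q-1)!!/(2\sigma^2)^q$.

**Step 3: Case (a).** Here $q=1$ and $\kappa_1=0$. Equations (9) and (10) give
$$b_i[g_0]=B^{-1}g_0'(\sigma^2)\big(2\kappa_2(x_i)m(x_i)+\kappa_3(x_i)\big)+o(B^{-1}),$$
which proves (8).

**Step 4: Case (b).** The cumulants are now constants. Apply $\Pi$ to (9) and sort the terms by $j$.

- Terms with $j=0$ are multiples of $\mathbf 1$, so they vanish.
- Terms with $j=1$ become $O(B^{-1-r})\,\Pi b[g^{(1+r)}]$, because $\Pi z=\Pi\boldsymbol\varepsilon$.
- A term with $j\ge2$ is nonzero only if $j+2r+1\ge k\ge2q-2$. Together with $j+r\le q$, this forces $j+r=q$ and $j\in\{2,3\}$.

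Modulo affine functions of $m$, we have $\mathbb E[y^2\mid x]=m^2$ and $\mathbb E[y^3\mid x]=m^3$. Hence, in the norm $|\cdot|_B$,
$$\Pi b[g]=\sum_{n=1}^qO(B^{-n})\,\Pi b[g^{(n)}]+B^{-q}g^{(q)}(\sigma^2)\,\Pi\boldsymbol\chi+o(B^{-q}), \tag{11}$$
where
$$\chi=\frac{1}{(q-2)!}\Big(2\kappa_{2q-1}m^2+\frac{4(q-2)}3\kappa_{2q-2}m^3\Big).$$
Initially $|\Pi b[g]|_B=O(1)$ for every $g$. Each use of (11) improves this bound, for every $g$, by a factor $B^{-1}$ until it reaches $O(B^{-q})$. The sum in (11) is then $O(B^{-q-1})$, and (8) follows.

Finally, $\psi$ is a polynomial in $m$ of degree two or three, because $\kappa_k\ne0$. It cannot agree with an affine function at four points. ∎

### B.5 Proof of Theorem 4.6 (worst-case independent noise)

It suffices to prove the estimates along an arbitrary sequence of noise laws. We apply Lemma A.2 with
$$q=\tfrac32,\qquad \psi=\tfrac32m^2,\qquad \ell_B=\mathbb E(1+\|\zeta\|^2)^{-1/2}.$$

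Put $r=\hat\sigma_m$ and $v=u(\mathbf m)$. If $r=0$, then $\bar u=0$ by exchangeability, so assume $r>0$. Condition on $\mathbf x$ and on the multiset of noise values. Then $\zeta=a\xi$, where $a=\|\zeta\|$ is fixed and $\xi$ is a uniformly permuted unit vector in $\mathbf 1^\perp$. If $a=0$, choose any such $\xi$. Define
$$N=\sqrt{r^2+a^2},\qquad \beta=2ra/N^2\le\min(1,2r/N),\qquad S=\langle\xi,v\rangle .$$
Since $H\mathbf y/\sqrt B=rv+a\xi$,
$$\frac{rv+a\xi}{N}=\sqrt{1+\beta S}\;u(\mathbf y). \tag{12}$$

**Step 1: The aligned part.** By (12), $\|u(\mathbf y)-(rv+a\xi)/N\|\le\beta|S|$. Put $\Lambda=\mathbb E[r/N\mid\mathbf x]$. Lemma A.1 gives
$$\|\bar u-\Lambda v\|\le2\Lambda/\sqrt{B-1}.$$
The ratio $r\sqrt{1+a^2}/N$ lies between $1$ and $r$, and therefore so does $\Lambda/\ell_B$. This proves condition 1. It also gives $\|\bar u_\perp\|\le2\max(1,r)\ell_B$.

**Step 2: The transverse part.** Fix a unit vector $w\perp\mathbf 1,\mathbf m$, and put $T=\langle\xi,w\rangle$. For an absolute constant $C$,
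$$\Big|\langle w,u(\mathbf y)\rangle-\frac aN\,T\Big(1-\frac{\beta S}2+\frac38\beta^2S^2\Big)\Big|\le C\beta\big(|T||S|^3+S^4\big).$$
When $\beta S\ge-1/2$, this is Taylor's theorem applied to (12). Otherwise both $\beta$ and $|S|$ exceed $1/2$, while the left side is at most $3$.

Let $\hat k=B\sum_iv_i^4$ be the batch kurtosis of $m$. By Lemma A.1, $\mathbb ES^4\le C\hat k/B^2$, and both $\mathbb ES^4$ and $\mathbb ET^4$ are at most $1/(B-1)$. Hölder's inequality gives
$$\mathbb E\big(|T||S|^3+S^4\big)\le C\hat k^{3/4}B^{-7/4}.$$
The terms $T$ and $TS$ have mean zero, and $r^2\sum_iw_iv_i^2=\langle w,\mathbf m^2\rangle/B$, where $\mathbf m^2$ is the entrywise square. Use the formula for $\mathbb ETS^2$, average over the noise multiset, and take the supremum over $w$. We obtain
$$\Big\|\bar u_\perp-\frac{3A(r)}{2(B-1)(B-2)}\,\Pi\mathbf m^2\Big\|\le C\Lambda\,\hat k^{3/4}B^{-7/4},\qquad A(r)=\mathbb E_\zeta\frac{\sum_i\zeta_i^3}{(r^2+\|\zeta\|^2)^{5/2}} .$$

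Here $A(1)=\gamma_B\ell_B$. Since $|\sum_i\zeta_i^3|\le a^3$, we have $|A'(r)|\le C\ell_B$ on $[1/2,2]$, and
$$|\gamma_B|\le\max_{a\ge0}\frac{a^3}{(1+a^2)^2}=\frac{3\sqrt3}{16}.$$
On the event $\{|r-1|\le1/2,\ \hat k\le\mathbb Em^4+1\}$, the norm in condition 2 is therefore at most
$$CB^{-3/2}\big(|r-1|+B^{-1}\big)\,\|\mathbf m^2\|/\sqrt B+CB^{-7/4}.$$
Its second moment is $o(B^{-3})$. The complementary event has negligible probability and contributes negligibly by Step 1. This proves condition 2.

Since $\|(m^2)^\perp\|_2^2=K_m$, Lemma A.2 gives the stated expansion and upper bounds.

**Step 3: Sharpness.** Let $\varepsilon=\sqrt B\,(X-1/B)$ with $X\sim\operatorname{Bernoulli}(1/B)$. This noise has variance less than $1$. The number of ones in a batch converges in law to $J\sim\operatorname{Poisson}(1)$, and $(\sum_i\zeta_i^3,\|\zeta\|^2)$ converges in law to $(J,J)$. Both integrands in the definition of $\gamma_B$ are bounded, so
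$$\gamma_B\to\frac{\mathbb E\,J(1+J)^{-5/2}}{\mathbb E(1+J)^{-1/2}}>0 .$$
If the law of $m$ has at least three support points, then $m^2$ is not affine in $m$, so $K_m>0$. The regret for this noise is then of exact order $B^{-3}$. ∎
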